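# Truly No-Regret Learning in Constrained MDPs with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a constrained Markov decision process (CMDP), strong regret charges every episode for its own suboptimality and constraint violation, so safe episodes cannot pay for unsafe ones. For learners that play one Markov policy in each of $K$ episodes, $\tilde O(\sqrt K)$ strong regret is known for tabular problems and for linear problems with one constraint. We prove this rate under general function approximation. It suffices that the optimal $Q$-functions of the unconstrained Lagrangian problems lie in a class of bounded Bellman eluder dimension. The number of constraints is arbitrary, and neither Slater's condition nor Bellman completeness is needed. For linear CMDPs, we give a polynomial-time primal-dual algorithm whose regret is logarithmic in the number of constraints. Both algorithms solve a separate game for each step of the horizon, and we show that dependence on the step is necessary. There are time-homogeneous CMDPs with $I$ constraints in which all Lagrangian $Q$-functions are known, yet every learner that plays stationary policies has linear strong regret for $2^{\Omega(\sqrt I)}$ episodes.

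## 1 Introduction

Reinforcement learning agents often have to respect safety requirements while they learn. In a CMDP (Altman, 1999), the agent maximizes one expected return and keeps several others above given thresholds. Primal-dual algorithms reduce this task to a sequence of unconstrained problems, which can be handled with function approximation.

The usual reduction controls only the average of the policies it produces. Individual policies may alternate between being unsafe and being overly cautious. Efroni et al. (2020) asked whether primal-dual algorithms can avoid these *error cancellations*. Müller et al. (2024) gave the first positive answer, with strong regret $\tilde O(K^{0.93})$ in tabular CMDPs. They left the optimal rate and function approximation open. Stradi et al. (2025) then obtained $\tilde O(\sqrt K)$ in the tabular case.

In large state spaces, each known route from an average to a single policy has a price. Converting a mixture into a Markov policy requires its state densities. Regularization requires learning different value functions. Searching for the right multiplier by bisection works for one constraint. This leads to the question we study:

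<p align="center"><b><i>Do the assumptions that make the unconstrained problems learnable already give sublinear strong regret?</i></b></p>

For classes of bounded Bellman eluder dimension, the answer is yes, at the optimal rate in $K$, if the policy may depend on the step. For stationary policies, sublinear strong regret can take exponentially long.

**Contributions**

- We give a primal-dual scheme that produces a single Markov policy from unconstrained best responses. It uses no state densities and no regularization (Theorem 4.1).
- We prove $\tilde O(\sqrt K)$ strong regret and $\tilde O(K^{-1/2})$ last-iterate error under realizability and bounded Bellman eluder dimension (Theorem 5.1). This is our main result.
- For linear CMDPs with any number of constraints, we obtain strong regret $\tilde O(d^{3/2}H^3\sqrt K)$ in polynomial time (Theorem 5.2).
- For stationary policies, we prove an exponential separation between weak and strong regret. It also rules out efficient last-iterate convergence under these assumptions (Theorem 6.1).

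### 1.1 Related Work

The closest results concern linear CMDPs. Ghosh et al. (2024) bound the strong violation with a running time exponential in the horizon. Kitamura et al. (2025) achieve episode-wise safety given a strictly safe policy. Peng et al. (2026) obtain $\tilde O(\sqrt K)$ strong regret under Slater's condition. Zhou (2026) removes that condition and obtains $\tilde O(d^{5/2}H^2\sqrt K)$, under a weaker norm assumption than ours. These algorithms treat one constraint. Yu et al. (2026) bound strong violation and weak regret under full feedback.

Last-iterate guarantees are studied by Ding et al. (2023), Lu et al. (2026) and Zuo et al. (2026), and for structured CMDPs by Tran et al. (2026). The general reduction of Miryoosefi et al. (2019) returns a mixture.

Several ingredients come from earlier work.

- Policies are built one step at a time in imitation learning (Ross and Bagnell, 2010; Sun et al., 2019).
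- Elimination by average Bellman error is due to Jiang et al. (2017). Jin et al. (2021) extended it, and Dong et al. (2020) gave an adaptive version with square-root regret.
- Treating all multipliers jointly follows convex hull value iteration (Barrett and Narayanan, 2008).
- The stopped process in Section 5.3 adapts ideas of Brafman and Tennenholtz (2002) and Cassel and Rosenberg (2024).
- Hiding a latent state behind random labels is standard (e.g., Sekhari et al., 2021). Daskalakis et al. (2023) found a computational gap between stationary and nonstationary equilibria in stochastic games. Our gap is statistical and involves one agent.

## 2 Problem Formulation

**Notation** We write $[x]_+=\max\{x,0\}$. Vector inequalities are coordinatewise, a scalar added to a vector is added to every coordinate, and $\|\cdot\|$ is the Euclidean norm.

**Constrained MDPs** An episode has $H$ steps and starts in a fixed state $s_1$. At step $h$, the state lies in a known finite set $\mathcal S_h$. These sets may overlap, and their sizes never enter our bounds. There are $A$ actions, and the transitions $p_h$ are unknown.

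We collect the reward and the $I\ge1$ constraint signals in
$$\boldsymbol z_h(s,a)=(r_h,u_{1,h},\dots,u_{I,h})(s,a)\in[0,1]^{I+1},$$
with coordinates $0,\dots,I$. The learner observes a sample $\boldsymbol Z_h\in[0,1]^{I+1}$ with this mean.

A *policy* is a sequence of Markov rules $\pi_h(\cdot\mid s)$. It is *stationary* if the rule does not depend on $h$. Its *prefix* $\pi_{<h}$ consists of the first $h-1$ rules, and its value is $\boldsymbol V^\pi=\mathbb E_\pi\sum_h\boldsymbol z_h(s_h,a_h)$. Given thresholds $\boldsymbol c\in[0,H]^I$, let
$$V^\star=\max_\pi\ \{V_0^\pi:\ V_i^\pi\ge c_i\text{ for }i=1,\dots,I\}.$$

**Assumption 2.1 (Feasibility).** Some policy satisfies all constraints.

**Problem Formulation** The learner knows $K$ and plays a policy $\pi_k$ in episode $k$. As in Müller et al. (2024), its *strong regrets* are
$$\mathcal R(K;r)=\sum_{k\le K}[V^\star-V_0^{\pi_k}]_+,\qquad \mathcal R(K;\boldsymbol u)=\max_{i\ge1}\sum_{k\le K}[c_i-V_i^{\pi_k}]_+.$$
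The *weak regrets* omit the positive parts. A learner that draws $\pi_k$ from a mixture is charged for the policy it draws.

For a *target* $\boldsymbol b=(v,\boldsymbol c)$ with $v\in[0,H]$, the *shortfall* of $\pi$ is $\ell_{\boldsymbol b}(\pi)=\max_{i\ge0}(b_i-V_i^\pi)$. Let $\Lambda$ be the probability simplex in $\mathbb R^{I+1}$. For $\lambda\in\Lambda$, let $Q^{\star,\lambda}$ be the optimal $Q$-function of the unconstrained MDP with reward $\lambda^\top\boldsymbol z_h$.

## 3 Primal-Dual Scheme

**Vanilla Scheme** Fix a target $\boldsymbol b$ and start from the uniform $\lambda_1\in\Lambda$. In round $t$, compute a best response $\sigma^t$ to $\lambda_t$ and an estimate $\boldsymbol y_t$ of its value. Then update
$$\lambda_{t+1,i}\propto\lambda_{t,i}\exp(-\eta(y_{t,i}-b_i)).$$
Suppose all $y_{t,i}-b_i$ lie in an interval of length $D$. With $\eta=D^{-1}\sqrt{8\log(I+1)/T}$, the exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
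$$\min_i\frac1T\sum_{t\le T}(y_{t,i}-b_i)\ \ge\ \frac1T\sum_{t\le T}\lambda_t^\top(\boldsymbol y_t-\boldsymbol b)-D\sqrt{\frac{\log(I+1)}{2T}}.\tag{1}$$
This controls the mixture that draws $t$ once and follows $\sigma^t$ throughout. Averaging the rules of the $\sigma^t$ at every step does not work, because it destroys the correlation between steps.

**Stepwise Scheme** We keep only the first rule of the mixture and then solve the game again. For $h=1,\dots,H$, run $T$ fresh rounds of the vanilla scheme, with best responses restricted to extensions of the prefix $\pi_{<h}$. Then set
$$\pi_h=\frac1T\sum_{t\le T}\sigma_h^t.\tag{2}$$
The scheme returns the single policy $(\pi_1,\dots,\pi_H)$.

## 4 Last-Iterate Guarantee

We first analyze the scheme with an oracle for unconstrained problems. Proofs are in Appendix A. The starting point is a form of the theorem of Derman and Strauch (1966).

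**Lemma 4.1 (Committing one step).** *Let $\sigma^1,\dots,\sigma^T$ extend $\pi_{<h}$, and define $\pi_h$ by (2). Then some extension of $\pi_{<h+1}$ has value $\frac1T\sum_t\boldsymbol V^{\sigma^t}$.*

This extension depends on state densities, but we never compute it. Its existence is enough to show that the next game is feasible.

**Theorem 4.1 (Single policy).** *Let $\epsilon\in(0,H]$, and suppose some policy has value at least $\boldsymbol b$. Suppose that each $\sigma^t$ is $\epsilon$-optimal for $\lambda_t$ among the extensions of the current prefix, and that $\|\boldsymbol y_t-\boldsymbol V^{\sigma^t}\|_\infty\le\epsilon$. With $T=\lceil8H^2\log(I+1)/\epsilon^2\rceil$, the stepwise scheme returns $\pi$ with $\ell_{\boldsymbol b}(\pi)\le4H\epsilon$.*

## 5 Online Setup

Theorem 4.1 does not give $\sqrt K$ regret, because running the best responses is unsafe. There are two obstacles. First, the errors that affect the final policy must be detectable on that policy's own trajectories. Second, choosing $\pi_h$ requires samples from a prefix whose continuation has not been built yet. We resolve the first by convexity in $\lambda$ and the second by recursion. Proofs are in Appendices B and C.

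### 5.1 Optimistic Critics

The learner is given classes $\mathcal F_h$ of functions $\mathcal S_h\times[A]\to[0,H]$, with $\mathcal F_{H+1}=\{0\}$. Each class contains a $1/K$-cover in the supremum norm of size at most $N$. Fix a tie-breaking order, and let $\mathcal G_h$ be the set of greedy rules of the cover. Let $\Pi_{\mathcal F}$ consist of the policies whose rule at each step $h$ is a convex combination, with state-independent weights, of greedy rules of $\mathcal F_h$.

For $\chi=(f,f',\lambda)\in\mathcal F_h\times\mathcal F_{h+1}\times\Lambda$, the *average Bellman error* is
$$\mathcal E_h(\pi;\chi)=\mathbb E_\pi\Big[f(s_h,a_h)-\lambda^\top\boldsymbol Z_h-\max_af'(s_{h+1},a)\Big].\tag{3}$$

**Assumption 5.1 (Realizability).** $Q_h^{\star,\lambda}\in\mathcal F_h$ for all $h$ and $\lambda$.

**Assumption 5.2 (Bellman eluder dimension).** A known integer $d\ge1$ has the following property for all $h$ and all $\gamma\ge1/K$. Any sequence $(\pi^i,\chi^i)$ with $\pi^i\in\Pi_{\mathcal F}$ that satisfies
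$$|\mathcal E_h(\pi^i;\chi^i)|>\gamma\quad\text{and}\quad\sum_{j<i}\mathcal E_h(\pi^j;\chi^i)^2\le\gamma^2\quad\text{for all }i$$
has length at most $d$.

This is the $Q$-type notion of Jin et al. (2021), applied to the Lagrangian rewards and to $\Pi_{\mathcal F}$. If the matrices $\mathcal E_h(\cdot\,;\cdot)$ have rank at most $d_0$, their results give $d=\tilde O(d_0)$. That rank exceeds the ordinary $Q$-type Bellman rank of $\mathcal F_1\times\dots\times\mathcal F_H$ by at most $I$. Indeed, (3) is affine in $\lambda$, and mixing rules only adds convex combinations of rows. The assumption therefore covers tabular MDPs, linear MDPs, linear Bellman complete MDPs, and the linear $Q^\star/V^\star$ model of Du et al. (2021).

The class is not required to represent an optimal constrained policy or its value functions.

**Definition 5.1 (Critic).** A *critic* is a family $Q_h^\lambda\in\mathcal F_h$ such that $\lambda\mapsto Q_h^\lambda(s,a)$ is convex on $\Lambda$ for all $h,s,a$. It *promises* $v\in[0,H]$ if $\max_aQ_1^\lambda(s_1,a)\ge\lambda^\top(v,\boldsymbol c)$ for all $\lambda\in\Lambda$.

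The true family $Q^\star$ is a maximum of linear functions of $\lambda$, so it is a critic. It promises $V^\star$.

**Algorithm** Let $\iota=\log(6HKN(I+1)/\delta)$. A *batch of accuracy* $\omega$ consists of $\lceil64H^2\iota/\omega^2\rceil$ episodes of one policy, and $\hat{\mathbb E}$ denotes its empirical mean. A critic is *consistent* with the batch if the empirical version of $\mathcal E_h(\cdot\,;Q_h^\lambda,Q_{h+1}^\lambda,\lambda)$ lies in $[-\omega,\omega]$ for all $h,\lambda$.

Given a critic, a target, and a batch from an extension of $\pi_{<h}$, define
$$\hat G(g,\lambda)=\hat{\mathbb E}\Big[\sum_{j<h}\lambda^\top\boldsymbol Z_j+Q_h^\lambda(s_h,g(s_h))\Big]-\lambda^\top\boldsymbol b\qquad(g\in\mathcal G_h).$$
The next rule solves the resulting game:
$$\pi_h=\sum_g\nu(g)\,g,\qquad\nu\in\arg\max_{\nu\in\Delta(\mathcal G_h)}\ \inf_{\lambda\in\Lambda}\ \sum_g\nu(g)\hat G(g,\lambda).\tag{4}$$

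> **Algorithm 1** (parameter $\epsilon$; stop after $K$ episodes)
>
> 1. Choose a critic $Q$ consistent with all stored batches and a value $v$ that it promises, with $v$ within $\epsilon$ of the supremum over such pairs. Set $\boldsymbol b=(v,\boldsymbol c)$.
> 2. Compute $\pi\leftarrow\text{Complete}(\emptyset,\epsilon)$. If the call aborts, return to line 1.
> 3. Play $\pi$ in all remaining episodes.
>
> **Complete**$(\pi_{<h},\xi)$
>
> - (a) If $\xi\ge H$, return any extension of $\pi_{<h}$.
> - (b) For $j=h,\dots,H$: compute $\sigma\leftarrow\text{Complete}(\pi_{<j},2H\xi)$, play a batch of $\sigma$ with accuracy $\xi/(4H)$, and choose $\pi_j$ by (4).
> - (c) For $\rho=H,H/2,H/4,\dots$ while $\rho\ge\xi$: play a batch of $\pi$ with accuracy $\rho/(2H\sqrt d)$. If its empirical shortfall exceeds $3\rho$, store the batch and abort all open calls.
> - (d) Return $\pi$.

### 5.2 Regret Analysis

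The next three lemmas hold on a common event of probability at least $1-\delta$, for $H/K\le\epsilon<H$. The first shows that a policy can fall short only through Bellman errors on its own trajectories.

**Lemma 5.1 (Error bound).** *Every policy $\pi$ that reaches line (c) with parameter $\xi$ satisfies*
$$\ell_{\boldsymbol b}(\pi)\le\xi+\sum_{h\le H}\sup_\lambda\mathcal E_h(\pi;Q_h^\lambda,Q_{h+1}^\lambda,\lambda).$$

**Lemma 5.2 (Aborts).** *There are at most $dH(1+\log_2K)$ aborts.*

The recursion branches $H$ ways, but the cost of a call falls by a factor $2H$ per level. The total cost is therefore a geometric series.

**Lemma 5.3 (Cost of a construction).** *Let $P=H^4(d+H^2)\iota$. One execution of line 2 uses $O(P/\epsilon^2)$ episodes, whose positive shortfalls sum to $O(P/\epsilon)$. If it returns $\pi$, then $\ell_{\boldsymbol b}(\pi)\le8\epsilon$.*

**Theorem 5.1 (Regret bound).** *Let Assumptions 2.1, 5.1 and 5.2 hold. Set*
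$$\epsilon=CH^{5/2}\sqrt{d(d+H^2)\,\iota\log(2K)/K}$$
*for a sufficiently large universal constant $C$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R(K;r),\ \mathcal R(K;\boldsymbol u)=O\Big(H^{5/2}\sqrt{d(d+H^2)\,K\,\iota\log(2K)}\Big).$$
*Moreover, every policy played after episode $K/2$ is $9\epsilon$-optimal and violates each constraint by at most $9\epsilon$.*

The exponent of $K$ is optimal, since the setting contains unconstrained bandits. Like other algorithms at this level of generality, Algorithm 1 is not computationally efficient.

### 5.3 Polynomial Time in Linear CMDPs

**Assumption 5.3 (Linear CMDP; Jin et al., 2020).** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ such that $z_{i,h}=\phi^\top\theta_{i,h}$ and $p_h(s'\mid\cdot)=\phi^\top\mu_h(s')$. Here $\|\theta_{i,h}\|\le\sqrt d$ and $\|\sum_{s'}f(s')\mu_h(s')\|\le\sqrt d\,\|f\|_\infty$ for all $f$.

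**Optimistic Model** In episode $k$, let $\phi_h^l=\phi(s_h^l,a_h^l)$ and define
$$\Sigma_h=\mathrm{Id}+\sum_{l<k}\phi_h^l(\phi_h^l)^\top,\qquad\kappa_h(s,a)=\min\{1,\beta\|\phi(s,a)\|_{\Sigma_h^{-1}}\}.$$
Here $\beta=CdH\sqrt{\iota'}$ and $\iota'=\log(4dHKAI/\delta)$, with $C$ a sufficiently large constant.

The *stopped CMDP of level* $B$ ends the episode at $(s_h,a_h)$ with probability $\kappa_h(s_h,a_h)$. It then pays $B$ in every coordinate instead of the current and future signals. Write $\boldsymbol W^B(\pi)$ for its values. We estimate $\lambda^\top\boldsymbol W^B(\pi)$ by $\hat V_1(s_1)$, where $\hat V_{H+1}=0$ and
$$\begin{aligned}\hat q_h&=(1-\kappa_h)\,\phi^\top\Sigma_h^{-1}\sum_{l<k}\phi_h^l\big(\lambda^\top\boldsymbol Z_h^l+\hat V_{h+1}(s_{h+1}^l)\big)+\kappa_hB,\\ \hat V_h(s)&=\langle\pi_h(\cdot\mid s),\hat q_h(s,\cdot)\rangle.\end{aligned}\tag{5}$$
For fixed $\pi$, the estimate is affine in $\lambda$, so it equals $\lambda^\top\hat{\boldsymbol W}^B(\pi)$ for a vector $\hat{\boldsymbol W}^B(\pi)$.

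The *soft best response* to $\lambda$ extends $\pi_{<h}$ by choosing $\sigma_j(a\mid s)\propto\exp(\hat q_j(s,a)/\tau)$ for $j\ge h$ during this backward pass. We take $\tau=1/(K\log 2A)$.

> **Algorithm 2** (episode $k$)
>
> 1. For each $v\in\{0,1/K,\dots,H\}$, run the stepwise scheme with $\boldsymbol b=(v,\boldsymbol c)$, $D=7H$ and $T=\lceil25K^2\log(I+1)\rceil$. In the game for step $h$, use soft best responses and estimates of level $B_h=H+2h-1$.
> 2. Accept the resulting $\pi$ if $\hat{\boldsymbol W}^{3H+1}(\pi)\ge\boldsymbol b-2H^2/K$.
> 3. Play the accepted policy with the largest $v$, or any policy if none is accepted.

Raising the level from one game to the next lets each game absorb the estimation error of its predecessor.

**Theorem 5.2 (Linear CMDPs).** *Under Assumptions 2.1 and 5.3, Algorithm 2 uses $\mathrm{poly}(d,H,A,I,K)$ arithmetic operations and elementary function evaluations. With probability at least $1-\delta$,*
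$$\mathcal R(K;r),\ \mathcal R(K;\boldsymbol u)=O\big(d^{3/2}H^3\iota'\sqrt K\big).$$

## 6 Strong vs. Weak Regret for Stationary Policies

Our policies use different mixing weights at different steps, even when the environment is time-homogeneous. The next theorem shows that this cannot be avoided.

**Theorem 6.1 (Separation).** *There is a constant $c>0$ such that, for every sufficiently large $n$, some family of CMDPs has the following properties. Its members have two actions, $I=4n^2$ constraints, horizon $H=\mathrm{poly}(n)$, and transitions and signals that do not depend on $h$.*

1. *All members have the same $Q^{\star,\lambda}$, for every $\lambda$. Each member has a stationary optimal policy in a known class with $O(I)$ parameters.*
2. *With probability at least $1-\delta$, the vanilla scheme attains weak regret $O(H\sqrt{K\log(I/\delta)})$ with stationary policies. With the same probability, Algorithm 1 attains strong regret $\mathrm{poly}(n)\,\tilde O(\sqrt K)$.*
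3. *Let $K\le2^{cn}$. Consider any algorithm that interacts for $K$ episodes in any manner and names at most $K$ stationary policies. On some member, with probability at least $1/2$, every named policy satisfies $\sum_{i\ge1}[c_i-V_i^\pi]_+\ge I$. If the algorithm plays stationary policies, then in particular $\mathcal R(K;\boldsymbol u)\ge K$.*

The proof is in Appendix D, which also gives parts 1 and 3 for discounted CMDPs. The environment estimates the learner's action probabilities early in each episode. It then shifts probability among states that have equal optimal values for every $\lambda$. This leaves $Q^{\star,\lambda}$ unchanged, but it affects the randomized policies that could be feasible. We choose the shifts so that satisfying the constraints requires finding a Brouwer fixed point.

The theorem does not conflict with regularized methods that assume access to the value functions of their own iterates. It shows that, for stationary policies, access to the optimal Lagrangian value functions cannot replace such an assumption.

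## 7 Conclusion

Under realizability and bounded Bellman eluder dimension, error cancellations can be removed at the optimal rate in $K$. In linear CMDPs, this takes polynomial time for any number of constraints. Under the general assumptions, stationary policies can require exponentially many episodes. We have not optimized the factors in $d$ and $H$. It remains open whether the square-root rate extends to $V$-type Bellman rank, and whether the lower bound can be raised to $2^{\Omega(I)}$.

## A Last-Iterate Guarantee

**Proof of Lemma 4.1.** Let $\bar d_j(s,a)=\frac1T\sum_t\mathbb P_{\sigma^t}[s_j=s,a_j=a]$. Define $\bar\sigma_j(a\mid s)=\bar d_j(s,a)/\sum_{a'}\bar d_j(s,a')$ wherever the denominator is positive. The flow equations are linear, so induction on $j$ shows that $\bar\sigma$ has occupancies $\bar d$. It therefore has the average value.

For $j\le h$, the law of $s_j$ is the same under all $\sigma^t$. Hence $\bar\sigma_j=\frac1T\sum_t\sigma_j^t=\pi_j$ on states of positive probability. On the remaining states, we define it to equal $\pi_j$. ∎

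**Proof of Theorem 4.1.** We show by induction that some extension of $\pi_{<h}$ has value at least $\boldsymbol b-4(h-1)\epsilon$. For $h=1$, this is the hypothesis.

If the claim holds at $h$, then $\lambda_t^\top(\boldsymbol y_t-\boldsymbol b)\ge-4(h-1)\epsilon-2\epsilon$ for all $t$. Applying (1) with $D=4H$ loses at most $\epsilon$. Replacing $\boldsymbol y_t$ by $\boldsymbol V^{\sigma^t}$ loses another $\epsilon$. Thus $\frac1T\sum_t\boldsymbol V^{\sigma^t}\ge\boldsymbol b-4h\epsilon$, and Lemma 4.1 gives the claim at $h+1$. The case $h=H+1$ is the theorem. ∎

## B Regret Analysis

**Success Event** Consider the following variables, for all $h$, $\lambda\in\Lambda$, $f\in\mathcal F_h$, $f'\in\mathcal F_{h+1}$ and $g\in\mathcal G_h$:
$$\sum_{j<h}\lambda^\top\boldsymbol Z_j+f(s_h,g(s_h)),\qquad\sum_{j\le H}\lambda^\top\boldsymbol Z_j,\qquad f(s_h,a_h)-\lambda^\top\boldsymbol Z_h-\max_af'(s_{h+1},a).$$
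The success event is that, in every completed batch of accuracy $\omega$, all their empirical means are within $\omega$ of their expectations.

There are at most $K$ batches. Given the past, the episodes of a batch are i.i.d., and each variable has range at most $3H$. By Hoeffding's inequality, a deviation above $\omega/2$ has probability at most $2e^{-2\iota}$. A union bound over batches, steps, vertices of $\Lambda$, cover elements and rules involves at most $3HK(I+1)N^2$ variables. It therefore fails with probability at most $\delta$.

The bound extends to all $\lambda$ because the variables are affine in $\lambda$. Passing from the covers to the full classes adds at most $4/K$. This is at most $\omega/2$, since a completed batch has at most $K$ episodes and hence $\omega\ge8/K$.

We work on this event. The critic $Q^\star$ has zero Bellman errors, so it is consistent with every batch. Line 1 is therefore always possible, and it selects $v\ge V^\star-\epsilon$.

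**Proof of Lemma 5.1.** Define
$$\Phi_h=\sup_\lambda\Big\{\lambda^\top\boldsymbol b-\mathbb E_\pi\Big[\sum_{j<h}\lambda^\top\boldsymbol Z_j+\max_aQ_h^\lambda(s_h,a)\Big]\Big\}.$$
Then $\Phi_1\le0$ because $Q$ promises $v$, and $\Phi_{H+1}=\ell_{\boldsymbol b}(\pi)$.

Each rule $\pi_h$ was chosen by (4), in the current call or in an ancestor. Its batch came from an extension of $\pi_{<h}$ and had accuracy $\omega\le\xi/(4H)$. Let $G$ be the population version of $\hat G$.

For any $\lambda$, take the greedy rule $g$ of a cover element nearest to $Q_h^\lambda$. It satisfies $Q_h^\lambda(s,g(s))\ge\max_aQ_h^\lambda(s,a)-2/K$ at every state. Hence
$$\max_g\hat G(g,\lambda)\ge m:=-\Phi_h-2/K-\omega\qquad\text{for all }\lambda.$$
Each $\hat G(g,\cdot)$ is convex. So the set
$$\{y\in\mathbb R^{\mathcal G_h}:\text{ for some }\lambda,\ y_g>\hat G(g,\lambda)\text{ for all }g\}$$
is open, convex and upward closed, and it does not contain $(m,\dots,m)$. A separating hyperplane has a nonnegative normal. Normalizing it gives a distribution $\nu$ with $\sum_g\nu(g)\hat G(g,\lambda)\ge m$ for all $\lambda$.

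The maximizer in (4) also has this property. For it, and for all $\lambda$,
$$\sum_g\nu(g)G(g,\lambda)\ge m-\omega\ge-\Phi_h-\xi/H.$$
By (3), the left side equals
$$\mathbb E_\pi\Big[\sum_{j\le h}\lambda^\top\boldsymbol Z_j+\max_aQ_{h+1}^\lambda(s_{h+1},a)\Big]-\lambda^\top\boldsymbol b+\mathcal E_h(\pi;Q_h^\lambda,Q_{h+1}^\lambda,\lambda).$$
Therefore $\Phi_{h+1}\le\Phi_h+\xi/H+\sup_\lambda\mathcal E_h(\pi;Q_h^\lambda,Q_{h+1}^\lambda,\lambda)$. Sum over $h$. ∎

**Proof of Lemma 5.2.** An abort at scale $\rho\ge\xi$ implies $\ell_{\boldsymbol b}(\pi)>2\rho$. By Lemma 5.1, there are a step $h$ and a triple $\chi=(Q_h^\lambda,Q_{h+1}^\lambda,\lambda)$ with $\mathcal E_h(\pi;\chi)>\gamma:=\rho/H$. Note that $\gamma\ge1/K$ and $\pi\in\Pi_{\mathcal F}$. Assign the abort to $(h,\rho)$.

Suppose that $d+1$ aborts $(\pi^i,\chi^i)$ are assigned to the same pair. The $i$-th critic is consistent with the earlier stored batches, which have accuracy $\gamma/(2\sqrt d)$. Thus $|\mathcal E_h(\pi^j;\chi^i)|\le\gamma/\sqrt d$ for $j<i$, and the squares sum to at most $\gamma^2$. This contradicts Assumption 5.2. There are $H$ steps and at most $1+\log_2K$ scales. ∎

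**Proof of Lemma 5.3.** Every policy has shortfall at most $H$. A policy that passes the test at scale $\rho$ has shortfall at most $4\rho$. Hence a policy being tested at scale $\rho$ has shortfall at most $8\rho$. The last scale is below $2\xi$, so any policy returned with parameter $\xi$ has shortfall at most $8\xi$.

Consider one call with $\xi<H$, excluding its subcalls. Line (b) plays at most $H$ batches of $O(H^4\iota/\xi^2)$ episodes, each with shortfall at most $16H\xi$. Line (c) plays $O(dH^4\iota/\rho^2)$ episodes with shortfall at most $8\rho$ at each scale $\rho\ge\xi$. So the call uses $O(P/\xi^2)$ episodes, with total positive shortfall $O(P/\xi)$. These bounds also hold if the call is interrupted.

At depth $j$ there are at most $H^j$ calls, each with $\xi=(2H)^j\epsilon$. Both claims follow from $\sum_jH^j(2H)^{-j}\le2$. ∎

**Proof of Theorem 5.1.** If $\epsilon\ge H$, the claims are trivial. Otherwise the lemmas apply, since $\epsilon\ge H/K$.

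Because $v\ge V^\star-\epsilon$, an episode contributes at most $[\ell_{\boldsymbol b}(\pi_k)]_++\epsilon$ to either regret. Line 2 runs $O(dH\log 2K)$ times. Both regrets are therefore at most
$$O\big(dHP\log(2K)/\epsilon\big)+9\epsilon K=O(\epsilon K),$$
where we used $\epsilon^2=C^2dHP\log(2K)/K$.

All executions of line 2 together use $O(dHP\log(2K)/\epsilon^2)$ episodes. This is at most $K/2$ for large $C$. Afterwards, line 3 plays a policy with shortfall at most $8\epsilon$. ∎

## C Properties of the Optimistic Model

Let $\mathcal Q$ consist of the functions $(1-\kappa)\phi^\top w+\kappa B$, where $\|w\|\le7HK$, $B\in[0,6H]$, and $\kappa=\min\{1,\|\phi\|_U\}$ for some $0\preceq U\preceq\beta^2\mathrm{Id}$. A *soft rule* has the form $\mathrm{softmax}(q(s,\cdot)/\tau)$ with $q\in\mathcal Q$. Let $\mathcal V$ consist of the functions
$$s\mapsto\big\langle\mathrm{softmax}(q(s,\cdot)/\tau),\ \mathrm{clip}_{[0,6H]}\,q'(s,\cdot)\big\rangle,\qquad q,q'\in\mathcal Q.$$

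**Lemma C.1 (Regression).** *With probability at least $1-\delta/2$, for all $k,h$, all $\lambda\in\Lambda$, all $V\in\mathrm{conv}\,\mathcal V$, and all state-action pairs,*
$$\Big|\phi^\top\Sigma_h^{-1}\sum_{l<k}\phi_h^l\big(\lambda^\top\boldsymbol Z_h^l+V(s_{h+1}^l)\big)-\lambda^\top\boldsymbol z_h-p_hV\Big|\le\beta\|\phi\|_{\Sigma_h^{-1}}.$$

*Proof.* We follow Jin et al. (2020). Write $\lambda^\top\boldsymbol z_h+p_hV=\phi^\top w$ with $\|w\|\le7H\sqrt d$. The error equals $\phi^\top\Sigma_h^{-1}(\sum_l\phi_h^l\zeta_l-w)$, where the $\zeta_l$ are martingale differences with $|\zeta_l|\le7H$.

For fixed $h,\lambda,V$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta'$ and for all $k\le K$,
$$\Big\|\sum_{l<k}\phi_h^l\zeta_l\Big\|_{\Sigma_h^{-1}}^2\le(7H)^2\big(d\log(1+K)+2\log(1/\delta')\big).$$

The class $\mathcal V$ has $O(d^2)$ parameters. Changing $(w,B,U)$ by $x\le1$ in norm changes $q$ by $O(HK\sqrt x)$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $\mathcal V$ has a $1/K$-cover of log-size $O(d^2(\iota'+\log C))$.

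Take a union bound over this cover, the steps, and the vertices of $\Lambda$. Covering adds at most $2$ to the norm above, and convex combinations do not increase it. The resulting radius is $O(dH\sqrt{\iota'+\log C})$, which is at most $\beta$ for large $C$. ∎

**Lemma C.2 (Levels).** *On the event of Lemma C.1, let $1\le B\le3H+1$.*

1. *If all rules of $\pi$ are averages of soft rules, then $\boldsymbol W^{B-1}(\pi)\le\hat{\boldsymbol W}^B(\pi)\le\boldsymbol W^{B+1}(\pi)$.*
2. *Let $\sigma$ be the soft best response to $\lambda$ after a prefix of such rules. Its new rules are soft rules, and $\lambda^\top\hat{\boldsymbol W}^B(\sigma)\ge\lambda^\top\boldsymbol W^{B-1}(\sigma')-H/K$ for every extension $\sigma'$ of the prefix.*

*Proof.* The true backup in the stopped CMDP is
$$\mathcal T_h^BV=(1-\kappa_h)(\lambda^\top\boldsymbol z_h+p_hV)+\kappa_hB.$$
It is monotone and nonexpansive in $V$. We have $(1-\kappa_h)\beta\|\phi\|_{\Sigma_h^{-1}}\le\kappa_h$. So whenever $\hat V_{h+1}\in\mathrm{conv}\,\mathcal V$, Lemma C.1 gives
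$$\mathcal T_h^{B-1}\hat V_{h+1}\le\hat q_h\le\mathcal T_h^{B+1}\hat V_{h+1}.\tag{6}$$

We argue backward from $\hat V_{H+1}=0\in\mathcal V$. By (6) and monotonicity, $\hat q_h$ lies between the policy's $Q$-functions at levels $B-1$ and $B+1$. It therefore lies in $[0,6H]$. Its regression coefficient has norm at most $7HK$, so $\hat q_h\in\mathcal Q$ and $\hat V_h\in\mathrm{conv}\,\mathcal V$. This continues the induction. Taking $\lambda$ at the vertices proves part 1. The same induction shows that the new rules in part 2 are soft rules.

For the comparison with $\sigma'$, a softmax rule loses at most $\tau\log A\le1/K$ against any other rule. On the prefix, the two policies agree. By the left side of (6), backward induction shows that $\hat V_j$ is at least the level-$(B-1)$ value function of $\sigma'$ minus $(H-j+1)/K$. ∎

**Proof of Theorem 5.2.** Fix an episode and a grid value $v\le V^\star$. We claim that, for each $h\le H+1$, some extension $\sigma'$ of $\pi_{<h}$ satisfies
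$$\boldsymbol W^{B_h-1}(\sigma')\ge\boldsymbol b-2(h-1)H/K.$$

For $h=1$, take an optimal constrained policy. Stopping pays $B_1-1=H$, which is at least the total it replaces.

Suppose the claim holds at $h$. Lemma C.2(2) and (1) each lose at most $H/K$, so $\frac1T\sum_t\hat{\boldsymbol W}^{B_h}(\sigma^t)\ge\boldsymbol b-2hH/K$. By Lemma C.2(1), the same bound holds for the true values at level $B_h+1=B_{h+1}-1$. Lemma 4.1, applied in the stopped CMDP, gives the claim at $h+1$.

At $h=H+1$, we obtain $\hat{\boldsymbol W}^{3H+1}(\pi)\ge\boldsymbol W^{3H}(\pi)\ge\boldsymbol b-2H^2/K$. So every grid value $v\le V^\star$ is accepted, and the played policy has $v\ge V^\star-1/K$. For that policy,
$$\boldsymbol b-\frac{2H^2}K\le\boldsymbol W^{3H+2}(\pi_k)\le\boldsymbol V^{\pi_k}+(3H+2)\,\mathbb E_{\pi_k}\sum_h\kappa_h(s_h,a_h).$$
The last step bounds the stopping probability by a union bound.

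The elliptical potential inequality states that $\sum_k\|\phi_h^k\|^2_{\Sigma_h^{-1}}\le2d\log(1+K)$, with $\Sigma_h$ taken in episode $k$. Together with Cauchy–Schwarz and Azuma's inequality, it gives, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E_{\pi_k}\sum_h\kappa_h\le\beta H\sqrt{2dK\log(1+K)}+H\sqrt{2K\log(2/\delta)}.$$
Summing over episodes proves both regret bounds. Each episode requires $O(KH\cdot HT\cdot I)$ passes of (5). Each pass evaluates explicit rules on at most $KH$ stored states, so the running time is polynomial. ∎

## D Lower Bound for Stationary Policies

We use the following result of Babichenko (2016), which extends the bound of Hirsch et al. (1989) to randomized algorithms.

**Fact D.1.** *There are constants $L,c_0>0$ and $\epsilon_0\in(0,1)$ such that the following holds for all large $n$. Consider any randomized algorithm that makes at most $2^{c_0n}$ function evaluations. For some $f:[0,1]^n\to[0,1]^n$ that is $L$-Lipschitz in $\ell_\infty$, it finds a point $x$ with $\|f(x)-x\|_\infty\le\epsilon_0$ with probability at most $1/4$.*

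We call such a point an *approximate fixed point*.

### D.1 One Block

A block is a two-step decision problem with actions $\{0,1\}$ and payoffs in $\mathbb R^2$. Let $e_1=(1,0)$, $e_2=(0,1)$, $e_3=(1,1)$ and $e_4=(2,1)$. We use three triangles with vertices $P_0=0,P_1,P_2$ and the following sides:

| Triangle | $P_1-P_0$ | $P_2-P_1$ | $P_2-P_0$ |
|---|---|---|---|
| 1 | $e_1/2$ | $e_2/2$ | $e_3/2$ |
| 2 | $e_1/2$ | $e_3/2$ | $e_4/2$ |
| 3 | $e_1$ | $e_2/2$ | $e_4/2$ |

The second step has five *types*. At leaf $j\in\{1,\dots,4\}$, action $a$ pays $ae_j$. The null type pays zero.

The first step has thirteen types.

- Plain type $j\in\{1,\dots,4\}$ pays zero and leads to leaf $j$.
- There is one type for each of the nine sides. Let the side run from $X$ to $Y$, with $Y-X=\vartheta e_j$ as in the table. Action $0$ pays the third vertex and leads to the null type. Action $1$ pays $X$ and leads to leaf $j$ with probability $\vartheta$, and otherwise to the null type.

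For every linear objective, the optimal value of a side type is the maximum over the three vertices. So *the three side types of a triangle always have the same optimal value*.

A *blind* policy $x$ assigns to each type a probability of action $1$. Let $t_j$ be this probability at leaf $j$. In each triangle, subtract the mean two-step payoffs of the second and third side types from that of the first. This gives six vectors $\Delta_1(x),\dots,\Delta_6(x)\in[-1,1]^2$, polynomial in $x$.

**Lemma D.1.** *If $t_1,t_2\in[1/4,1/3]$, then some $\Delta_l(x)$ is nonzero.*

*Proof.* The argument is Ceva's theorem. The mean payoff of the type for side $XY$ has barycentric coordinates $m$ with $m_Y(1-t_j)=m_Xt_j$.

Suppose the three types of a triangle have the same mean, and its first two sides have leaf probabilities in $(0,1)$. Then all three coordinates are positive. Hence the odds of the third side equal the product of the odds of the first two.

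Write $o_j=t_j/(1-t_j)$. If all $\Delta_l$ vanish, the three triangles give in turn $o_3=o_1o_2$, $o_4=o_1o_3$ and $o_4=o_1o_2$. This forces $o_1=1$, contradicting $t_1\le1/3$. ∎

The *base distribution* gives probability $199/400$ to each of plain types 1 and 2, and $1/2200$ to each of the other eleven first-step types. A *tilt* is a vector $\theta\in[-1/4400,1/4400]^6$. It moves mass $\theta_l$ between the two types that define $\Delta_l$, toward the first. The result is still a distribution. Its optimal value is unchanged for every linear objective, while the mean payoff of $x$ changes by $\sum_l\theta_l\Delta_l(x)$.

Under any tilt,
$$\text{mean payoff}\in\tfrac{199}{400}(t_1,t_2)+[0,0.01]^2.\tag{7}$$
The target payoff is $(0.15,0.15)$. By (7), a mean payoff within $0.01$ of the target forces $t_1,t_2\in[1/4,1/3]$.

Let $k(x)$ be the base mean payoff minus the target, and set
$$\Gamma(x)=\tfrac1{8800}\sum_l\Delta_l(x)\Delta_l(x)^\top.$$
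For $w\in[-1,1]^2$, the choice $\theta_l=\langle\Delta_l(x),w\rangle/8800$ is a tilt, and it shifts the mean payoff by $\Gamma(x)w$. By Lemma D.1 and compactness, there is a constant $\delta_1>0$ with $\operatorname{tr}\Gamma(x)\ge4\delta_1$ whenever $t_1,t_2\in[1/4,1/3]$.

### D.2 Encoding a Fixed Point

Take $n^2$ blocks indexed by $(i,j)\in[n]^2$, each with its own types and its own two payoff coordinates. From now on, $x$ is a blind policy for all blocks. Fix an $L$-Lipschitz $f:[0,1]^n\to[0,1]^n$, and set $\delta_2=\epsilon_0\delta_1$.

For vectors $y,q$ and $\varrho>0$, define
$$\mathrm{dec}_\varrho(y,q)=\mathrm{clip}_{[0,1]}\frac{\langle y,q\rangle}{\max\{\|q\|^2,\varrho^2\}}.$$
By Cauchy–Schwarz,
$$\|q\|\ge\varrho\ \text{ and }\ a\in[0,1]\quad\Longrightarrow\quad|\mathrm{dec}_\varrho(y,q)-a|\le\|y-aq\|/\varrho.\tag{8}$$

Let $\Gamma_{ij}^1,\Gamma_{ij}^2$ be the columns of $\Gamma_{ij}(x)$. Below, dropping the index $j$ means stacking over $j$. Define in order
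$$\begin{aligned}\alpha_{ij}&=\mathrm{dec}_{\delta_1}(\Gamma_{ij}^2,\Gamma_{ij}^1),&q_{ij}&=\Gamma_{ij}^2-f_j(\alpha_i)\,\Gamma_{ij}^1,\\ \zeta_i&=\mathrm{dec}_{\delta_2}(k_i,q_i),&w_{ij}&=f_i(\zeta)\,\big(f_j(\alpha_i),-1\big).\end{aligned}$$
Here $\alpha_i$ and $\zeta=(\zeta_1,\dots,\zeta_n)$ lie in $[0,1]^n$.

Let $\theta^f(x)$ be the collection of tilts associated with the $w_{ij}$. Computing it takes $n+1$ evaluations of $f$. It is a composition of a fixed number of $\mathrm{poly}(n)$-Lipschitz maps, so it is $\mathrm{poly}(n)$-Lipschitz in $x$, uniformly in $f$.

Since $\Gamma_{ij}w_{ij}=-f_i(\zeta)q_{ij}$, the tilted mean payoffs minus the targets form the vector $E(x)$ with
$$E_i(x)=k_i-f_i(\zeta)\,q_i.$$

**Lemma D.2.** *Let $\delta_3=\min\{0.01,\epsilon_0\delta_2\}$. If $\|E(x)\|\le\delta_3$, then one of $\alpha_1,\dots,\alpha_n,\zeta$ is an approximate fixed point of $f$.*

*Proof.* By (7), every block has $\operatorname{tr}\Gamma_{ij}\ge4\delta_1$.

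If $\|q_i\|\ge\delta_2$ for all $i$, then (8) gives $|\zeta_i-f_i(\zeta)|\le\delta_3/\delta_2\le\epsilon_0$ for all $i$.

Otherwise, fix $i$ with $\|q_i\|<\delta_2$. For every $j$,
$$4\delta_1\le\|\Gamma_{ij}^1\|+\|\Gamma_{ij}^2\|\le2\|\Gamma_{ij}^1\|+\delta_2.$$
So $\|\Gamma_{ij}^1\|\ge\delta_1$, and (8) gives $|\alpha_{ij}-f_j(\alpha_i)|\le\delta_2/\delta_1=\epsilon_0$. ∎

### D.3 The CMDPs

An episode consists of an initial step with zero payoff, followed by $J$ rounds of two steps. Thus $H=2J+1$. Each round selects a block uniformly at random and plays it.

A *latent state* records the types and actions of the first $J_0$ rounds and is frozen afterwards. These rounds use the base distribution. Later rounds use the tilts $\theta^f(\hat x)$, where $\hat x$ lists the recorded frequency of action $1$ at each type, with zero for unvisited types. The finite set $\mathcal L$ of latent states does not depend on $f$.

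Apart from $s_1$, a state is a pair consisting of a type and a *label* in $[M]$. A hidden map $\psi:[M]\to\mathcal L$ has cells of equal size. A transition reads the latent state from the label, updates it, and draws the next type. It then draws a uniform label from the cell of the new latent state. This defines a time-homogeneous MDP. For $h>1$, the set $\mathcal S_h$ contains all states whose type has the right parity. The family consists of all pairs $(f,\psi)$.

The objective is zero. For each of the $2n^2$ payoff coordinates $Y$, we impose two constraints. They have signals $Y/2$ and $1-Y/2$, and thresholds $\bar c=0.15J/(2n^2)$ and $H-\bar c$.

The total violation $\sum_{i\ge1}[c_i-V_i^x]_+$ of a blind policy is then $\frac J{2n^2}\|\bar E(x)\|_1$, where in each block
$$\bar E(x)=k(x)+\Big(1-\frac{J_0}J\Big)\sum_l\mathbb E\big[\theta_l^f(\hat x)\big]\Delta_l(x).$$

The first $J_0$ rounds are i.i.d., and each visits any given leaf or side type with probability $\Omega(n^{-2})$. Only these types affect $\theta^f$. On these coordinates, $\mathbb E\|\hat x-x\|^2=O(n^4/J_0)$. The Lipschitz bound on $\theta^f$ now gives
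$$\|\bar E(x)-E(x)\|\le\mathrm{poly}(n)\big(J_0^{-1/2}+J_0/J\big).$$
Choose first $J_0$ and then $J\ge32n^4/\delta_3$, both polynomial in $n$, so that the right side is at most $\delta_3/2$. Then
$$\|E(x)\|>\delta_3\quad\Longrightarrow\quad\text{the total violation of }x\text{ is at least }\frac{J\delta_3}{4n^2}\ge2I.\tag{9}$$

### D.4 Proof of Theorem 6.1

**Part 1.** Every Lagrangian reward is a constant plus a linear function of the payoff. Tilts do not change the optimal value of a round. By backward induction, $Q_h^{\star,\lambda}$ depends only on $h$, the type and the action, and it is the same for all $(f,\psi)$. Optimizing each round separately is optimal, so each $\lambda$ has a known stationary best response.

For feasibility, consider blind policies and vary only $t_1,t_2$ in each block. The map $\bar E$ is continuous on this cube. By (7), each coordinate of $\bar E$ is negative when the corresponding $t$ is $0$ and positive when it is $1$. The Poincaré–Miranda theorem gives a zero. This blind stationary policy is feasible, and it is optimal because the objective is zero.

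**Part 2.** Run the vanilla scheme with $\boldsymbol b=(0,\boldsymbol c)$, one episode per round, and the observed returns as $\boldsymbol y_t$. Feasibility gives $\lambda_t^\top(\boldsymbol V^{\sigma^t}-\boldsymbol b)\ge0$. The weak regret bound follows from (1) and Azuma's inequality.

For Algorithm 1, take $\mathcal F_h=\{Q_h^{\star,\lambda}:\lambda\in\Lambda\}$. This family is Lipschitz in $\lambda$, so $\log N=\tilde O(I)$. By the Bellman equation, each $\mathcal E_h$ is the expectation of a function of the type and the action. Its rank is therefore $O(n^2)$, and Theorem 5.1 applies.

**Part 3.** Set $c=c_0/2$. For a stationary policy $\pi$, let $x(\pi)$ be the blind policy obtained by averaging $\pi$ over all labels.

*Ideal interaction.* First replace all labels by independent uniform draws from $[M]$. Each episode can then be simulated with $n+1$ evaluations of $f$. For each named $\pi$, another $n+1$ evaluations compute and check the candidates of Lemma D.2 at $x(\pi)$. The total is at most $2K(n+1)\le2^{c_0n}$. By Fact D.1, there is an $f$ for which, with probability at least $3/4$, all named policies have $\|E(x(\pi))\|>\delta_3$. Fix this $f$.

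*Real interaction.* Draw $\psi$ uniformly among the maps with cells of equal size. Given the past, the next label repeats an earlier one with probability at most $KH|\mathcal L|/M$. Otherwise, by symmetry, it is uniform among the unseen labels. Both statements also hold in the ideal interaction. The two transcripts are therefore within total variation distance $2(KH)^2|\mathcal L|/M$.

*Real values.* Condition on the real transcript, its latent states, and the algorithm's randomness. The named policies are then fixed, and $\psi$ is uniform subject to at most $KH$ revealed values. So each cell consists of its revealed labels and a uniform subset of the unrevealed labels.

Apply Chebyshev's inequality to every named $\pi$, every type and every cell. With probability $1-o(1)$ as $M\to\infty$, all cell averages of $\pi$ differ from the corresponding entries of $x(\pi)$ by $o(1)$. Under $\pi$, the type and latent state form a Markov chain whose action probabilities are these cell averages. Hence $\boldsymbol V^\pi-\boldsymbol V^{x(\pi)}=o(1)$.

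These error bounds are uniform over $f$, over the algorithm, and over $K\le2^{cn}$. We may therefore fix $M$ large in terms of $n$ alone. By (9), with probability at least $1/2$, every named policy has total violation at least $I$. Averaging gives a single $\psi$ for which this holds.

If the named policies are the ones played, then
$$\mathcal R(K;\boldsymbol u)\ge\frac1I\sum_{k\le K}\sum_{i\ge1}[c_i-V_i^{\pi_k}]_+\ge K.\qquad∎$$

**Discounted CMDPs** Parts 1 and 3 also hold if the same process ends after each step with probability $1-\gamma$, for a suitable $\gamma$ with $1/(1-\gamma)=\mathrm{poly}(n)$. Multiply the first-step payoffs of each round by $\gamma$, so that both payoffs of round $t$ have weight $\gamma^{2t}$. Replace $J$ by $\sum_{t\ge1}\gamma^{2t}$ and $H$ by $1/(1-\gamma)$.

The first $J_0$ rounds have total weight at most $J_0$, so (9) still holds. The value of optimizing each round separately solves the Bellman equation under every tilt, and uniqueness of that solution replaces backward induction. Finally, $K$ episodes contain at most $100KH$ steps with probability at least $0.99$. This bound replaces $KH$ in the coupling.
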